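# Separating Planes of Higher Codimension

Claude

*Autonomous unpublished manuscript*

A hyperplane separates two convex bodies exactly when it meets every segment joining them. Accordingly, we say that a plane of codimension $k$ in $\mathbb R^n$ separates $m$ sets if it meets every convex set which meets all of them. For $m=k+1$ open convex sets or convex bodies, we describe the family of all separating planes and its union, and show that both are contractible when nonempty. If $2\le k\le n-1$ and $m\ge k+2$, then every nonempty compact subset of $\mathbb R^d$, where $d=\min\{k-1,n-k\}$, is homeomorphic to the family of separating planes of $m$ pairwise disjoint convex bodies. We deduce that, for $m\ge k+1$, a Kirchberger-type theorem holds if and only if $k=1$, $k=n$, or $m=k+1$.

*Keywords:* Separation, plane, convex, penumbra, transversal, Kirchberger's theorem.

*2020 Mathematics Subject Classification:* 52A20, 52A35.

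## 1. Introduction

Classical separation theorems produce one hyperplane. Soltan [13] studied the whole family of hyperplanes separating two convex sets: their directions, those passing through a given point, and their union. For open sets, the basic facts read as follows (see [12, Section 11] and [13, Theorem 5.5]).

**Proposition 1.1.** *For nonempty open convex sets $K_0,K_1\subset\mathbb R^n$, the following assertions hold.*

(1) *A separating hyperplane exists if and only if $K_0\cap K_1=\varnothing$.*

(2) *In this case, the union of all separating hyperplanes is the complement of $F(K_0,K_1)\cup F(K_1,K_0)$, where*
$$F(K_0,K_1)=\{(1-\mu)x_0+\mu x_1:\ \mu>1,\ x_0\in K_0,\ x_1\in K_1\}.$$

The proof of (2) begins with the observation that a separating hyperplane meets every segment $[x_0,x_1]$ with $x_i\in K_i$. This property makes sense in every codimension. We say that a plane $L$ *separates* nonempty sets $X_1,\dots,X_m\subset\mathbb R^n$ if
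$$L\cap\operatorname{conv}\{x_1,\dots,x_m\}\ne\varnothing\quad\text{whenever }x_1\in X_1,\dots,x_m\in X_m.$$
It *strongly* separates them if it separates their open $\rho$-neighborhoods for some $\rho>0$. For instance, a line separates three balls in $\mathbb R^3$ if it pierces every triangle with one vertex in each ball. For a hyperplane and two convex sets with nonempty interiors, these are the usual notions. We ask: *for which $n$, $k$, and $m$ do the planes of codimension $k$ separating $m$ convex sets admit a theory like that of separating hyperplanes?*

The case of separating points, $k=n$, is known. Lawrence and Soltan [10] proved that these points form a polytope, possibly empty; related configurations of $n+1$ sets or cones appear in [1] and [8]. For intermediate codimensions, the closest result is due to Klee [7]. Given $k+1$ compact convex sets with no common point, any $k$ of which intersect, he found a plane of codimension $k$ passing through the hole they form. Lehel and Tóth [11, Section 3] asked for a description of all such planes. Our existence criterion for $k+1$ sets is essentially a combination of Klee's idea with the separation lemma of Dubovitskii and Milyutin [3]. To our knowledge, the results on the whole family of separating planes are new.

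The purpose of this article is to answer the above question. We first describe all planes of codimension $k$ separating $k+1$ open convex sets (Section 3). We then extend Proposition 1.1(2) to them and prove that the family and its union are contractible when nonempty (Section 4). This also gives a description of the kind requested in [11].

Our main result shows that one additional set destroys this structure. For $2\le k\le n-1$ and $m\ge k+2$, the separating planes of $m$ pairwise disjoint convex bodies can form a copy of any nonempty compact subset of $\mathbb R^{\min\{k-1,n-k\}}$ (Section 5). Thus the lines separating three bodies in $\mathbb R^3$ form an empty or contractible set, while those separating four bodies can form a Cantor set. Finally, we find all triples $(n,k,m)$ with $m\ge k+1$ for which Kirchberger's theorem [6] has an analogue (Section 6).

The plan of Section 5, which is to confine the planes to a ruling and then delete some of them, comes from the study of line transversals [2, 4, 5]. In particular, Cheong, Goaoc, and Holmsen [2, Section 5] realized any compact subset of $\mathbb R$ by the line transversals of four convex sets in $\mathbb R^3$. There the sets to be met are chosen freely. Here they are all the polytopes $\operatorname{conv}\{x_1,\dots,x_m\}$, which cannot be prescribed independently.

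## 2. Preliminaries

We write $o$ for the zero vector, $U_\rho(X)$ for the open $\rho$-neighborhood of $X$, and $\delta(x,X)$ for the distance from $x$ to $X$. A *plane* is a translate of a subspace, and a *convex body* is a compact convex set with nonempty interior. Throughout, $1\le k\le n$.

For a plane $L$ of codimension $k$, let $E(L)$ be the $k$-dimensional space of affine functions vanishing on $L$. The planes of codimension $k$ form a manifold with its usual topology. Those separating $X_1,\dots,X_m$ form a subset denoted $\mathcal S_k(X_1,\dots,X_m)$. We use three known facts.

(P1) If a plane $L$ misses a nonempty open convex set $M$, then some $f\in E(L)$ is negative on $M$ (see [12, Theorem 11.2]).

(P2) The planes of codimension $k$ meeting a given compact set form a compact family. Hence, if $\mathcal S_k(X_1,\dots,X_m)=\varnothing$, the same is true for suitable nonempty finite subsets of the $X_i$.

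(P3) Let $\varphi$ be a proper continuous map of a Euclidean neighborhood retract $X$ onto a finite-dimensional metric space $Y$. If all fibers of $\varphi$ are homeomorphic to compact convex subsets of Euclidean spaces, then $\varphi$ is a homotopy equivalence. This is a special case of Lacher's theorems on cell-like maps [9].

**Lemma 2.1.** *For a plane $L\ne\mathbb R^n$ and nonempty sets $X_1,\dots,X_m$, the following assertions hold.*

(1) *$L$ separates the sets if and only if every $f\in E(L)$ is nonpositive on at least one of them.*

(2) *If the sets are open (respectively, finite), then $L$ separates (respectively, strongly separates) them if and only if every nonzero $f\in E(L)$ is negative on at least one of them.*

*Proof.* (1) The plane $L$ misses $\operatorname{conv}\{x_1,\dots,x_m\}$ if and only if some $f\in E(L)$ is positive at all the points $x_i$.

(2) A nonzero affine function which is nonpositive on an open set is negative on it. For finite sets, (1) shows that $L$ separates the sets $U_\rho(X_i)$ if and only if $\min_i\max f(X_i)\le-\rho$ for all $f\in E(L)$ with unit gradient. These functions form a compact set. □

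By (1), convex bodies and their interiors have the same separating planes. Also, a plane of codimension $k$ cannot separate $m\le k$ open sets. Indeed, some nonzero $f\in E(L)$ vanishes at chosen points of the first $m-1$ sets, and $f$ or $-f$ is nonnegative at a point of the last one. So we always assume that $m\ge k+1$.

## 3. Separation of $k+1$ convex sets

Let $M_0,\dots,M_k$ be open convex sets, any $k$ of which have a common point. A *bounding system* for them is a tuple $f=(f_0,\dots,f_k)$ of affine functions, not all zero, such that
$$f_0+\dots+f_k=0\quad\text{and}\quad f_i\le0\ \text{ on }M_i,\quad 0\le i\le k.$$
We denote by $Z(f)$ the set of common zeros of $f_0,\dots,f_k$, and put $G_j=\bigcap_{i\ne j}M_i$. Assertion (1) below is a form of the lemma from [3].

**Lemma 3.1.** *With this notation, the following assertions hold.*

(1) *A bounding system exists if and only if $M_0\cap\dots\cap M_k=\varnothing$.*

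(2) *For any bounding system $f$, one has $f_i<0$ on $M_i$ and $f_i>0$ on $G_i$. The set $Z(f)$ is a plane of codimension $k$ which separates $G_0,\dots,G_k$.*

(3) *If a plane $L$ of codimension $k$ misses every $M_i$ and meets $\operatorname{conv}\{a_0,\dots,a_k\}$ for some points $a_j\in G_j$, then $L=Z(f)$ for a bounding system $f$.*

*Proof.* We start with (2). Some $f_i$ is nonzero, and so is negative on $M_i$. For $j\ne i$, the function $f_j=-\sum_{r\ne j}f_r$ is then positive on $G_j$. Thus all the functions are nonzero, and the sign assertions follow.

Let $g=\sum\alpha_if_i$, where the $\alpha_i$ are not all equal, and let $\alpha_j$ be the smallest coefficient. Then $g=\sum_{i\ne j}(\alpha_i-\alpha_j)f_i$ is negative on $G_j$. Hence the span of $f_0,\dots,f_k$ has dimension $k$ and does not contain the constant $1$. So $Z(f)$ is a plane of codimension $k$, the span equals $E(Z(f))$, and Lemma 2.1 applies.

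(1) By (2), a bounding system excludes a common point of the $M_i$. Conversely, suppose there is no common point. Then $M_0\times\dots\times M_k$ misses the diagonal of $(\mathbb R^n)^{k+1}$. By (P1), there are vectors $u_i$ with $\sum u_i=o$ and $\sum u_i\cdot x_i<0$ whenever $x_i\in M_i$. The numbers $\gamma_i=\sup\{u_i\cdot x:x\in M_i\}$ are finite and have nonpositive sum. Increase $\gamma_0$ to make the sum zero, and put $f_i(x)=u_i\cdot x-\gamma_i$.

(3) Choose $g_i\in E(L)$ negative on $M_i$, and a convex combination $z=\sum\lambda_ja_j\in L$. All $\lambda_j$ are positive, because $\lambda_j=0$ would give $z\in M_j$. The matrix $\gamma_{ij}=\lambda_jg_i(a_j)$ has negative off-diagonal entries and zero row sums.

Since $\dim E(L)=k$, there is a relation $\sum\alpha_ig_i=0$ for which $I=\{i:\alpha_i>0\}$ is nonempty. Suppose that $I\ne\{0,\dots,k\}$. Then $\sigma_i=\sum_{j\in I}\gamma_{ij}$ is positive for $i\in I$ and negative for $i\notin I$. This gives the contradiction
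$$0<\sum_i\alpha_i\sigma_i=\sum_{j\in I}\lambda_j\sum_i\alpha_ig_i(a_j)=0.$$
So all $\alpha_i$ are positive, and $f_i=\alpha_ig_i$ is a bounding system with $L\subset Z(f)$. The two planes have equal dimensions. □

From now on, given nonempty convex sets $K_0,\dots,K_k$, we put
$$M_i=\operatorname{conv}\bigcup_{j\ne i}K_j,\qquad 0\le i\le k. \tag{1}$$
Any $k$ of these sets have a common point, since $K_j\subset G_j$.

**Theorem 3.2.** *For nonempty open convex sets $K_0,\dots,K_k\subset\mathbb R^n$, the following assertions hold.*

(1) *The planes of codimension $k$ separating them are exactly the planes $Z(f)$, where $f$ is a bounding system for $M_0,\dots,M_k$.*

(2) *Such a plane exists if and only if $M_0\cap\dots\cap M_k=\varnothing$.*

*Proof.* In view of Lemma 3.1, it remains to show that a separating plane $L$ of codimension $k$ misses every $M_i$. Suppose that $L$ contains a convex combination $\sum_{j\ne i}\mu_jx_j$ with $x_j\in K_j$. Then $\sum_{j\ne i}\mu_jg(x_j)=0$ for all $g\in E(L)$, so the $k$ conditions $g(x_j)=0$, $j\ne i$, are linearly dependent. Hence some nonzero $g\in E(L)$ satisfies all of them. Changing its sign if necessary, we make $g$ nonnegative at a point of $K_i$. Now $g$ is negative on none of the sets, contrary to Lemma 2.1. □

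**Corollary 3.3.** *For any nonempty convex sets $K_0,\dots,K_k\subset\mathbb R^n$ and any $\rho>0$, the sets $U_\rho(K_i)$ are separated by a plane of codimension $k$ if and only if*
$$\rho\le\inf_{x\in\mathbb R^n}\ \max_i\ \delta(x,M_i).$$
*In particular, compact convex sets are strongly separated by such a plane if and only if $M_0\cap\dots\cap M_k=\varnothing$.*

*Proof.* Apply Theorem 3.2, using $\operatorname{conv}\bigcup_{j\ne i}U_\rho(K_j)=U_\rho(M_i)$. □

**Example 3.4.** Take three balls of radius $\rho$ in $\mathbb R^3$, centered at the vertices of an equilateral triangle with inradius $1$. A separating line exists if and only if $\rho\le1$. Each ball is separated from the other two by a hyperplane as long as $\rho\le3/2$. So the latter property is not sufficient.

## 4. Planes through given points

In this section, $K_0,\dots,K_k$ are nonempty open convex sets, and all separating planes have codimension $k$. Let $S$ be the union of these planes. Denote by $F$ the set of endpoints of open halflines which meet all the sets $M_0,\dots,M_k$. For $k=1$ and disjoint sets, $F$ is the set $F(K_0,K_1)\cup F(K_1,K_0)$ from Proposition 1.1.

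**Theorem 4.1.** *The following assertions hold.*

(1) *$S=\mathbb R^n\setminus F$.*

(2) *Given a subspace $W$, some separating plane contains a translate of $W$ if and only if no translate of $W$ meets all the sets $M_0,\dots,M_k$.*

*Proof.* (1) For a point $z$, consider the open convex sets
$$M_i'=\{z+\lambda(x-z):\lambda>0,\ x\in M_i\}.$$
A bounding system for them satisfies $f_i(z)\le0$ for all $i$, and therefore vanishes at $z$. Conversely, a bounding system for the $M_i$ which vanishes at $z$ is one for the $M_i'$. By Lemma 3.1 and Theorem 3.2, $z\in S$ if and only if $\bigcap M_i'=\varnothing$. This intersection is open. So it is nonempty exactly when it contains a point other than $z$, that is, when $z\in F$.

(2) The bounding systems for the sets $M_i+W$ are exactly those bounding systems for the $M_i$ which are constant on translates of $W$. Apply Lemma 3.1(1) to the sets $M_i+W$. □

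**Theorem 4.2.** *If $M_0\cap\dots\cap M_k=\varnothing$, then the family $\mathcal S_k(K_0,\dots,K_k)$, its subfamily through any given point of $S$, and the set $S$ are all contractible.*

*Proof.* Fix points $a_i\in K_i$. By Lemma 3.1(2), every bounding system satisfies $\sum f_i(a_i)>0$. Let $\mathcal F$ consist of those with $\sum f_i(a_i)=1$. This set is nonempty, closed, and convex. It is also bounded, since a nonzero recession direction would be a bounding system with $\sum f_i(a_i)=0$.

The gradients of $f_1,\dots,f_k$ are linearly independent for all $f\in\mathcal F$. Hence $f\mapsto Z(f)$ is a continuous map of $\mathcal F$ onto $\mathcal S_k(K_0,\dots,K_k)$. The fiber over $L$ is the compact convex set $\mathcal F\cap E(L)^{k+1}$, so (P3) proves the first assertion. The second follows in the same way from the compact convex set $\mathcal F_z=\{f\in\mathcal F:z\in Z(f)\}$.

Finally, $X=\{(f,z):f\in\mathcal F,\ z\in Z(f)\}$ is an affine bundle over the compact convex set $\mathcal F$, and so is homeomorphic to $\mathcal F\times\mathbb R^{n-k}$. Its projection onto $S$ is proper and has the fibers $\mathcal F_z$. Again (P3) applies. □

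**Remark 4.3.** Let $C_0,\dots,C_k$ be compact convex sets with no common point, and suppose there are points $a_j\in\bigcap_{i\ne j}C_i$. Say that a plane of codimension $k$ passes through the hole of this family if it misses every $C_i$ and meets $\operatorname{conv}\{a_0,\dots,a_k\}$ (compare [7] and [11]). Such a plane misses the sets $U_\rho(C_i)$ for some $\rho>0$. By Lemma 3.1, these planes are exactly the sets $Z(f)$ with $\sum f_i=0$ and $f_i<0$ on $C_i$.

Apply the proof of Theorem 4.1 to the sets $U_\rho(C_i)$ and let $\rho\to0$. It follows that a point $z$ lies on such a plane if and only if no closed halfline with endpoint $z$ meets all the sets $C_i$.

## 5. Separation of more than $k+1$ convex sets

Throughout this section, $2\le k\le n-1$. Put
$$l=n-k+1,\qquad h=\min\{k,l\}\ge2,\qquad d=h-1.$$
Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, let $e$ be its sum, and put
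$$p=e_1-2e,\qquad q=e_2-2e.$$
All coordinates $p_j,q_j$ are negative. Define $a,b\in\mathbb R^l$ by
$$a_j=1/p_j,\quad b_j=-1/q_j\quad(j\le h),\qquad a_j=b_j=0\quad(j>h).$$
Both points lie in the hyperplane $A=\{w\in\mathbb R^l:w_2-w_1=1/2\}$. Let $B$ be a closed ball of $A$, centered at $b$, with $a$ in its relative interior. Its radius exceeds $1$.

We identify $\mathbb R^n$ with $\mathbb R^k\times A$ and write its points as $(y,w)$. Every $k\times l$ matrix $\Phi$ determines the plane
$$L(\Phi)=\{(\Phi w,w):w\in A\}$$
of codimension $k$. Every plane of codimension $k$ which projects onto $A$ has this form. Matrices carry the Frobenius norm. Consider the $d$-dimensional space
$$\Lambda=\{t\in\mathbb R^k:\ t_1+\dots+t_h=0,\ \ t_j=0\text{ for }j>h\}.$$
For $t\in\Lambda$, let $D_t$ be the $k\times l$ diagonal matrix with diagonal entries $t_1,\dots,t_h$, and put $L_t=L(D_t)$.

For $1\le j\le k$, put $A_j=\{w\in A:w_j=0\}$ if $j\le h$, and $A_j=A$ if $j>h$. Let $\mathcal C$ be the closed cone of matrices $\Phi$ satisfying
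$$p\cdot\Phi a\ge0,\qquad e_j\cdot\Phi w\ge0\quad(w\in A_j\cap B,\ 1\le j\le k). \tag{2}$$
Every $D_t$ satisfies all of (2) with equality. The next lemma shows that one more inequality forces a matrix of $\mathcal C$ to be of the form $D_t$.

**Lemma 5.1.** *There is an $\varepsilon\in(0,1)$ with the following property. Every $\Phi\in\mathcal C$ can be written as $D_s+\Psi$, where $s\in\Lambda$, $\|s\|\le\|\Phi\|$, and either $\Psi=0$ or*
$$q'\cdot\Psi w<0\quad\text{whenever }\|q'-q\|\le\varepsilon\text{ and }\|w-b\|\le\varepsilon.$$

*Proof.* The point $c^j=(p_ja+q_jb)/(p_j+q_j)$ lies in $[a,b]$, and its $j$th coordinate vanishes if $j\le h$. So $c^j$ is a relative interior point of $A_j\cap B$. For every matrix $\Psi$,
$$q\cdot\Psi b=-p\cdot\Psi a-\sum_{j=1}^k|p_j+q_j|\;e_j\cdot\Psi c^j.$$
Thus $q\cdot\Psi b\le0$ for $\Psi\in\mathcal C$.

Suppose that equality holds. Then $p\cdot\Psi a=0$, and each function $e_j\cdot\Psi w$ vanishes at $c^j$. Being nonnegative on $A_j\cap B$, it vanishes on $A_j$, and hence on its linear span. This span is $\{w:w_j=0\}$ for $j\le h$ and $\mathbb R^l$ for $j>h$. Therefore $\Psi$ is diagonal, and the sum of its diagonal entries is $p\cdot\Psi a=0$. So $\Psi=D_t$ for some $t\in\Lambda$.

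Consequently, $q\cdot\Psi b<0$ on the compact set of unit matrices in $\mathcal C$ orthogonal to all $D_t$. A single $\varepsilon$ works for this set. It remains to let $D_s$ be the orthogonal projection of $\Phi$ on $\{D_t:t\in\Lambda\}$ and to note that $\Phi-D_s\in\mathcal C$. □

For $t\in\Lambda$, define $q(t)\in\mathbb R^k$ by $q(t)_j=q_j(1-t_j)$, and put
$$g_t(y,w)=q(t)\cdot(y-D_tw).$$
The following lemma provides points which will exclude a small set of parameters $t$.

**Lemma 5.2.** *For every sufficiently small $y\in\mathbb R^k$ with $q\cdot y=0$, there are a point $w\in A$ with $\|w-b\|\le\varepsilon$, scalars $\alpha_1,\dots,\alpha_h\ge1/2$, and a continuous map $\eta:\Lambda\times\mathbb R\to\mathbb R^k$ with $\eta(o,0)=o$, such that*
$$g_t\bigl(y+\eta(s,\xi),w\bigr)=\xi-\sum_{j\le h}\alpha_j(t_j-s_j)^2\qquad(s,t\in\Lambda,\ \xi\in\mathbb R). \tag{3}$$

*Proof.* Expanding the definition gives
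$$g_t(y,w)=q\cdot y-\sum_{j\le h}q_j(y_j+w_j)t_j+\sum_{j\le h}q_jw_jt_j^2.$$
Put $\kappa=1+2(y_2-y_1)$. Let $w_j=\kappa b_j-y_j$ for $j\le h$ and $w_j=0$ for $j>h$. Then $w\in A$, and $q_j(y_j+w_j)=-\kappa$ for all $j\le h$. Since $\sum t_j=0$, we obtain
$$g_t(y,w)=-\sum_{j\le h}\alpha_jt_j^2,\qquad\text{where }\alpha_j=\kappa+q_jy_j.$$
As $y\to o$, one has $w\to b$ and $\alpha_j\to1$.

Define $\eta=\eta(s,\xi)$ by $\eta_j=0$ for $j>h$ and
$$q_j\eta_j=\beta-2\alpha_js_j\quad(j\le h),\qquad h\beta=\xi+\sum_{j\le h}\alpha_j(2s_j-s_j^2).$$
Then $q(t)\cdot\eta=\xi-\sum\alpha_js_j^2+2\sum\alpha_js_jt_j$. Adding this to $g_t(y,w)$ gives (3). □

**Theorem 5.3.** *Let $2\le k\le n-1$, $m\ge k+2$, and $d=\min\{k-1,n-k\}$. There are a closed $d$-dimensional ball $\Omega\subset\Lambda$ and convex bodies $Q_1(t),\dots,Q_m(t)\subset\mathbb R^n$, $t\in\Omega$, with the following property. For every nonempty closed $T\subset\Omega$, the sets*
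$$K_i(T)=\bigcap_{t\in T}Q_i(t),\qquad 1\le i\le m,$$
*are pairwise disjoint convex bodies, and*
$$\mathcal S_k\bigl(K_1(T),\dots,K_m(T)\bigr)=\{L_t:t\in T\}. \tag{4}$$
*In particular, every nonempty compact subset of $\mathbb R^d$ is homeomorphic to the family of all planes of codimension $k$ separating some $m$ pairwise disjoint convex bodies in $\mathbb R^n$.*

*Proof.* (i) *The bodies.* Let $\Pi\subset\mathbb R^k$ be the prism with vertices $e_j$ and $e_j-2e$, $1\le j\le k$. It has $k+2$ facets and contains $o$ in its interior. Both $p$ and $q$ are vertices of $\Pi$. Let $V_1,\dots,V_m$ be the vertex sets of its facets, each listed at least once. Put
$$C_i=\{y\in\mathbb R^k:u\cdot y\le0\text{ for all }u\in V_i\}.$$

The cone generated by $V_i$ is pointed and has an exposed ray through each point of $V_i$. It contains no other vertex of $\Pi$. So, for every vertex $v$ of $\Pi$ and every $i$, we can choose $y_{v,i}\in C_i$ such that
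$$u\cdot y_{v,i}<0\quad(u\in V_i\setminus\{v\}),\qquad v\cdot y_{v,i}\ \begin{cases}=0&\text{if }v\in V_i,\\>0&\text{if }v\notin V_i.\end{cases} \tag{5}$$
For fixed $i$, the function $\sum_{u\in V_i}u\cdot y$ is negative at all these points. Hence they lie in the interior of a convex body $Y_i\subset\mathbb R^k$ with $o\notin Y_i$.

Multiplying $Y_i$ and the points $y_{v,i}$ by a positive factor preserves (5). Choosing successively smaller factors for $i=1,\dots,m$, we may assume that $Y_1,\dots,Y_m$ are pairwise disjoint, and that Lemma 5.2 applies to $y_{q,i}$ whenever $q\in V_i$.

Put $v(t)=v$ for all vertices $v\ne q$, and define
$$Q_i(t)=\{(y,w)\in Y_i\times B:\ v(t)\cdot(y-D_tw)\le0\text{ for all }v\in V_i\}. \tag{6}$$
These sets are compact and convex. Those with different indices $i$ are disjoint.

(ii) *Test points.* If $q\in V_i$, let $x_i(s,\xi)$ be the point $(y_{q,i}+\eta(s,\xi),w)$ given by Lemma 5.2 for $y=y_{q,i}$. If $q\notin V_i$, let $x_i(s,\xi)=(y_{q,i},b)$. We claim that there is an $r>0$ such that the following hold whenever $s,t\in\Lambda$, $\|s\|,\|t\|\le r$, and $0\le\xi\le r$.

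(a) $\|q(t)-q\|\le\varepsilon$, and the $m$ convex cones generated by the sets $\{v(t):v\in V_i\}$ cover $\mathbb R^k$.

(b) $Q_i(t)$ contains $(y_{p,i},a)$ and all points $(y_{e_j,i},w)$ with $w\in A_j\cap B$, $1\le j\le k$.

(c) $x_i(s,\xi)$ lies in $Y_i\times B$ and satisfies the inequalities in (6) with $v\ne q$. If $q\notin V_i$, then also $g_s(x_i(s,\xi))>0$.

For (a), triangulate the boundary of $\Pi$ without new vertices, and extend $v\mapsto v(t)$ affinely over the simplices. For small $t$, this map is homotopic to the inclusion within $\mathbb R^k\setminus\{o\}$. So its image meets every halfline with endpoint $o$.

For (b), the inequality with $v=p$ at $(y_{p,i},a)$, if present in (6), is an equality for all $t$. The same is true of the inequality with $v=e_j$ at $(y_{e_j,i},w)$. By (5), all other inequalities needed in (b) and (c) are strict when $s=t=o$ and $\xi=0$. They persist by continuity and the compactness of $B$, as does the inclusion in $Y_i$.

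(iii) *The ball $\Omega$.* Since $o\in\operatorname{int}\Pi$ and $B$ spans $\mathbb R^l$, there is a $\tau>0$ such that
$$v\cdot\Phi w\ge-\tau\ \text{ for all vertices }v\text{ and all }w\in B\quad\Longrightarrow\quad\|\Phi\|\le r. \tag{7}$$
Choose points $y'_{v,i}\in\operatorname{int}C_i\cap\operatorname{int}Y_i$ so close to $y_{v,i}$ that $v\cdot y'_{v,i}\ge-\tau$. Let $\Omega\subset\Lambda$ be a ball about $o$ of radius at most $r$. If this radius is small enough, then $K_i(\Omega)$ contains the product of $B$ with a neighborhood of each $y'_{v,i}$. In particular, all the sets $K_i(T)$ are convex bodies.

Let a plane $L$ of codimension $k$ separate $K_1(T),\dots,K_m(T)$. For every vertex $v$ and every $w\in B$, it meets
$$\operatorname{conv}\{y'_{v,1},\dots,y'_{v,m}\}\times\{w\}.$$
Hence $L$ projects onto $A$, so that $L=L(\Phi)$ for some $\Phi$. Moreover, $\|\Phi\|\le r$ by (7).

(iv) *Proof of* (4). Let $t\in T$. Every function in $E(L_t)$ has the form $u\cdot(y-D_tw)$ with $u\in\mathbb R^k$. By (a), $u$ is a nonnegative combination of the vectors $v(t)$, $v\in V_i$, for some $i$. The function is then nonpositive on $Q_i(t)\supset K_i(T)$. By Lemma 2.1, $L_t$ separates the bodies.

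Conversely, let $L=L(\Phi)$ separate them. By (b), $L$ meets $\operatorname{conv}\{y_{p,1},\dots,y_{p,m}\}\times\{a\}$, and (5) gives $p\cdot\Phi a\ge0$. The other inequalities in (2) follow in the same way. So $\Phi\in\mathcal C$. Write $\Phi=D_s+\Psi$ as in Lemma 5.1, and note that $\|s\|\le r$. Put
$$\xi=\min\{r,\tfrac12\,\delta(s,T)^2\},\qquad x_i=x_i(s,\xi).$$
If $q\in V_i$, then (3) gives $g_t(x_i)\le0$ for all $t\in T$. Together with (c), this shows that $x_i\in K_i(T)$ for every $i$. Also, by (3) and (c),
$$g_s(x_i)=\xi\quad(q\in V_i),\qquad g_s(x_i)>0\quad(q\notin V_i). \tag{8}$$

The plane $L$ contains a convex combination $x=(\Phi w,w)$ of $x_1,\dots,x_m$, and necessarily $\|w-b\|\le\varepsilon$. By (8),
$$0\le g_s(x)=q(s)\cdot\Psi w.$$
Lemma 5.1 and (a) now force $\Psi=0$. Then $g_s(x)=0$, which by (8) is possible only if $\xi=0$. Thus $s\in T$ and $L=L_s$.

Finally, the map $t\mapsto L_t$ is continuous and injective, and every compact subset of $\mathbb R^d$ has a similar copy in $\Omega$. □

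## 6. Finite criteria for separation

We call $N\ge m$ a *Kirchberger number* for $(n,k,m)$ if the following is true. Nonempty finite sets $X_1,\dots,X_m\subset\mathbb R^n$ are strongly separated by a plane of codimension $k$ whenever this holds for all choices of nonempty subsets $X_i'\subset X_i$ with $\sum|X_i'|\le N$. Kirchberger's theorem [6] states that $n+2$ is such a number for $(n,1,2)$.

**Theorem 6.1.** *For $1\le k\le n$ and $m\ge k+1$, the following conditions are equivalent.*

(a) *$k=1$, or $k=n$, or $m=k+1$.*

(b) *For any convex bodies $K_1,\dots,K_m\subset\mathbb R^n$, the family $\mathcal S_k(K_1,\dots,K_m)$ has finitely many components.*

(c) *There is a Kirchberger number for $(n,k,m)$.*

*Proof.* We first derive (b) and (c) in each of the three cases of (a), without trying to optimize the numbers.

Let $m=k+1$. Then (b) follows from Theorems 3.2 and 4.2. Suppose that finite sets $X_0,\dots,X_k$ are not strongly separated. By Corollary 3.3, the sets $\operatorname{conv}\bigcup_{j\ne i}X_j$ have a common point. This says that a system of $k(n+1)+1$ linear equations in the coefficients of $k+1$ convex combinations has a nonnegative solution. A basic solution involves at most $k(n+1)+1$ points, taken from at least two of the sets. Adding one point from each remaining set gives at most $k(n+2)$ points which are not strongly separated. So $k(n+2)$ is a Kirchberger number.

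Let $k=1$. By Lemma 2.1, a hyperplane separates $m$ open sets if and only if it separates two of them. The previous case gives at most $\binom m2$ components and the Kirchberger number $\binom m2(n+2)$.

Let $k=n$. The separating points form a convex set. By Lemma 2.1, a point strongly separates finite sets if and only if it is interior to every polytope $\operatorname{conv}\{x_1,\dots,x_m\}$ with $x_i\in X_i$. Helly's theorem gives the Kirchberger number $m(n+1)$.

Now suppose that (a) fails, so that Theorem 5.3 applies with $d\ge1$. Taking a Cantor set for $T$ disproves (b).

To disprove (c), fix $N\ge m$. Cover $\Omega$ by relatively open sets $O_1,\dots,O_R$ so small that no $N$ of them cover $\Omega$. Put
$$T_j=\Omega\setminus O_j,\qquad P_i=\bigcup_{j=1}^R\operatorname{int}K_i(T_j).$$
A plane of codimension $k$ separating $P_1,\dots,P_m$ separates $K_1(T_j),\dots,K_m(T_j)$ for every $j$. By (4), it has the form $L_t$ with $t\in T_1\cap\dots\cap T_R=\varnothing$. So there is no such plane. By (P2), there are nonempty finite sets $X_i\subset P_i$ which are not separated by any plane of codimension $k$.

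Choose nonempty subsets $X_i'\subset X_i$ with at most $N$ points in total. Each point of $X_i'$ lies in $\operatorname{int}K_i(T_j)$ for some $j$. At most $N$ sets $T_j$ arise in this way, so they have a common point $t$. Then $X_i'\subset\operatorname{int}Q_i(t)$ for all $i$. By (4) with $T=\{t\}$, the plane $L_t$ strongly separates $X_1',\dots,X_m'$. Hence $N$ is not a Kirchberger number. □
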